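# UNLEARNING AN UNCERTAIN FORGET SET IS EQUIVALENT TO STATISTICAL QUERY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector of mislabeled or poisoned data assigns each training sample a forgetting likelihood and leaves the true forget set unknown. Recent work shows that these likelihoods suffice to approximate one weighted average over the retained data, provided the unknown memberships have bounded covariance. We determine when they suffice to reproduce the retrained model itself. The answer is given by the statistical query (SQ) model. We prove that (i) every learner that can be unlearned with $n$ retained samples has an SQ simulation with accuracy parameter $\widetilde O(n)$, and (ii) every algorithm making $T$ queries of accuracy $m$ yields a learner that can be unlearned with $\widetilde O(Tm)$ retained samples. Both bounds are optimal up to logarithmic factors, and they hold for arbitrary tasks, learners and unknown data distributions. When the forget fraction is bounded, the SQ algorithm also receives the contaminated distribution. It follows that SQ lower bounds, usually read as evidence of computational hardness, are unconditional sample lower bounds for unlearning. For example, agnostic linear classification can require exponentially many samples when at most 10% of the data is forgotten on average, even with exact likelihoods and pairwise independent memberships.

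## 1 INTRODUCTION

Machine unlearning asks for a model that behaves like one trained without certain samples (Cao & Yang, 2015). If those samples are known, retraining always achieves this, and the main question is cost. If they are flagged by an imperfect detector, retraining on the true retain set is no longer available. It is then unclear whether unlearning is possible at any cost.

Anonymous (2027) formulate this problem. Their unlearner receives the training data and a forgetting likelihood for each sample, and aims to match retraining on the true retain set. Their Theorem 4.3 assumes that the covariance of the memberships is at most a constant multiple of the covariance under independence. It concludes that a likelihood-weighted average of predictions approximates the expected average over retained samples. This controls an intermediate target. It leaves open which retrained models can be recovered, and whether an unlearner could achieve more by going beyond weighted averages.

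We answer both questions. Up to polynomial changes in sample size, adaptively chosen weighted averages achieve everything that any unlearner can achieve. The main difficulty is that the learner and the unlearner are arbitrary: they see raw samples and have unlimited computation. We extract a statistical query algorithm from them in two stages:

(i) *Decorrelating the posterior.* Statistical queries to an unknown distribution produce a posterior under which no further query has large variance. The distribution itself may remain highly uncertain.

(ii) *Realizing the posterior as a forget set.* We encode the remaining uncertainty as a random forget set with bounded covariance. The unlearning guarantee then forces the learner to behave alike on almost all distributions in the posterior, so their mean can replace the true distribution.

This paper makes three contributions:

- We prove that unlearnable learners and SQ algorithms simulate each other at every forget fraction (Theorems 4.1 and 4.2). The simulation reproduces the whole output distribution of the learner.
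- With no limit on the forget fraction, we deduce an equivalence with the standard SQ model for every statistical task. The relation between sample size and query accuracy is optimal up to logarithms in both directions (Corollary 5.1 and Proposition 5.2).
- For any fixed forget fraction, we characterize the classes that admit distribution-free agnostic learning with unlearning. We obtain an exponential lower bound for linear classifiers (Theorem 5.3 and Corollary 5.4).

## 2 RELATED WORKS

### 2.1 Machine Unlearning

Certified unlearning compares the output distributions of unlearning and retraining (Ginart et al., 2019; Guo et al., 2020; Sekhari et al., 2021). Cao & Yang (2015) and Ullah & Arora (2023) use the query structure of a learner to speed up the deletion of known samples. We show that such structure becomes necessary when the samples are uncertain.

Recent lower bounds withhold retained data from the unlearner but reveal the forget set (Radić et al., 2026; Cheng et al., 2026). Corrective unlearning reveals only part of the forget set (Goel et al., 2024). The closest work is Anonymous (2027), from which we take both the problem and the covariance assumption. To our knowledge, no earlier result characterizes what can be unlearned from forgetting likelihoods.

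### 2.2 Statistical Queries

Kearns (1998) introduced the SQ model as a sufficient condition for noise tolerance. Its complexity was characterized by Blum et al. (1994) for weak learning and by Feldman (2017) for general tasks. It is polynomially equivalent to local privacy (Kasiviswanathan et al., 2011) and to extracting a few bits from each sample (Ben-David & Dichterman, 1998). Those models restrict access to the data, whereas ours constrains only the output. Replicability also constrains the output (Impagliazzo et al., 2022), but it concerns independent samples and corresponds to differential privacy (Bun et al., 2023).

Our proofs use several known ideas. The first stage is a Bayesian counterpart of Feldman's (2017) multiplicative-weights reconstruction, and it follows the principle that conditioning reduces correlation (Raghavendra & Tan, 2012; Eldan, 2020). The passage from first to second moments is a form of the little Grothendieck inequality, as used by Steinhardt et al. (2018). The easier direction, Theorem 4.2, adapts Gaussian noise addition from adaptive data analysis (Russo & Zou, 2016).

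## 3 PROBLEM FORMULATION

Let $Z$ be a finite sample space with $|Z|\ge2$. A learner $A$ maps each finite sequence $S$ of samples to a distribution $A(S)$ over models. We write $P_S$ for the empirical distribution of $S$, taken to be uniform if $S$ is empty. Total variation distance is denoted by $\mathrm{TV}$, and logarithms are natural.

Fix a dataset $D=(z_1,\dots,z_N)$. A random vector $M\in\{0,1\}^N$ with law $\mu$ indicates the retained samples, and $D_M$ is the retained subsequence. The unlearner receives $D$ and the exact forgetting likelihoods $p_i=\Pr(M_i=0)$. Set
$$w_i=1-p_i,\qquad V_w=\operatorname{diag}\big(w_i(1-w_i)\big),\qquad A_\mu=\int A(D_M)\,d\mu .$$
Let $\pi_w$ be the product law with means $w$. We call $\mu$ *admissible* if it satisfies two assumptions, with parameters $n\ge1$ and $\kappa\ge1$.

**Assumption 3.1** (Retained size)**.** $\sum_i w_i\ge n$.

**Assumption 3.2** (Bounded covariance)**.** $\operatorname{Cov}(M)\preceq\kappa V_w$.

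The first limits the expected forget fraction to $1-n/N$. The second is the matrix inequality of Anonymous (2027, Appendix A.1), without their conditioning on one forgotten sample. Pairwise independence corresponds to $\kappa=1$.

**Definition 3.3** (Unlearnability)**.** A learner $A$ is *$(N,n,\kappa,\rho)$-unlearnable* if there is a map $U$ such that, for every $D\in Z^N$ and every admissible $\mu$,
$$\mathbb E_{M\sim\mu}\,\mathrm{TV}\big(U(D,p),A(D_M)\big)\le\rho. \tag{1}$$

The original model need not be an input, since $U$ can generate it from $D$.

For a distribution $P$ on $Z$, write $P\phi=\mathbb E_{z\sim P}\,\phi(z)$. A *query of accuracy $m$* is a function $\phi:Z\to[0,1]$. A valid oracle, which may be adaptive and randomized, answers with any number $a$ satisfying
$$\big|a-\sqrt{P\phi}\big|\le m^{-1/2}. \tag{2}$$
This is the precision provided by about $m$ independent samples. Up to constants, it is the oracle $\mathrm{VSTAT}(m)$ of Feldman et al. (2017), in the form given by Feldman (2017).

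A *rule* maps distributions on $Z$ to distributions over models.

**Definition 3.4** (SQ computability)**.** A rule $G$ is *$(\gamma,T,m,\varepsilon)$-computable* if the following holds for every distribution $Q$. Some randomized algorithm makes at most $T$ queries of accuracy $m$ and has output law within $\varepsilon$ of $G(P)$ in TV, for every $P\le\gamma Q$ and every valid oracle for $P$.

The condition $P\le\gamma Q$ says that $Q$ is $P$ mixed with a $1-1/\gamma$ fraction of arbitrary contamination. Taking $Q$ uniform and $\gamma=|Z|$ allows every $P$, which gives the standard SQ model.

## 4 METHODS

Section 4.1 converts an unlearnable learner into an SQ algorithm. Section 4.2 gives the reverse conversion.

### 4.1 From Unlearning to Statistical Queries

For $s\le N$, let $\bar A(P)$ be the output law of $A$ on $\operatorname{Bin}(N,s/N)$ independent samples from $P$. This rule describes training on about $s$ clean samples.

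**Theorem 4.1** (Unlearnable learners are SQ algorithms)**.** *Let $A$ be $(N,n,\kappa,\rho)$-unlearnable with $1<\kappa\le2$. Let $\delta\in(0,1)$, $\gamma>1$, $s$ and $m\ge3$ satisfy*
$$s-2\sqrt{s/\delta}\ge n,\qquad b:=\frac{\gamma s}{N}<1,\qquad \frac m{\log m}\ge\frac{1260\,s}{\delta(1-b)}. \tag{3}$$
*Then $\bar A$ is $(\gamma,T,m,\varepsilon)$-computable, where*
$$T=\Big\lceil\frac{m\log\gamma}{\delta}\Big\rceil,\qquad \varepsilon=\frac{2\Lambda\rho}{\kappa-1}+5\delta,\qquad \Lambda=2+b\log\frac{3N}{\delta}. \tag{4}$$
*If the last inequality in (3) holds with an extra factor $N/\delta$ on its right side, then $\Lambda$ can be replaced by $3$.*

Larger values of $\kappa$ are covered because they imply unlearnability at $\kappa=2$. For large $n$, the ratio $\gamma$ can be taken close to $N/n$, so the contamination level matches the forget fraction. When $\delta$, $\gamma$ and $1-b$ are constants, both $m$ and $T$ are $O(s\log s)$. They do not depend on the sample space or the size of the model.

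The proof in Appendix A.1 remains valid if the unlearner knows the whole law $\mu$. It uses only the triangle inequality and convexity of the distance, together with its domination by TV. Hence the hypothesis and conclusion may both be restricted to any fixed family of $[0,1]$-valued tests of the model, such as test accuracy.

### 4.2 From Statistical Queries to Unlearning

Let $\mathcal B$ make at most $T$ queries of accuracy $m$ on every sequence of answers. Given $\rho\in(0,1)$, set $\sigma^{-2}=2m\log(2T/\rho)$. Let $\mathcal B_\sigma(P)$ be its output law when each query $\phi$ is answered by $\sqrt{P\phi}$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $P_w$ be the distribution that selects $z_i$ with probability proportional to $w_i$.

**Theorem 4.2** (Weighted averages suffice)**.** *Suppose that*
$$n\ge2\kappa\,Tm\,\rho^{-2}\log(2T/\rho). \tag{5}$$

*(a) The learner $S\mapsto\mathcal B_\sigma(P_S)$ is $(N,n,\kappa,\rho)$-unlearnable for every $N$, with $U(D,p)=\mathcal B_\sigma(P_w)$. On $n$ or more independent samples from any $P$, its output law is within $2\rho$ of that of $\mathcal B$ under a valid oracle for $P$.*

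*(b) If $G$ is $(\gamma,T,m,\rho)$-computable and $N/\gamma\le n-\sqrt{\kappa n/\rho}$, then the learner $S\mapsto G(P_S)$ is $(N,n,\kappa,4\rho)$-unlearnable.*

The proof is in Appendix A.2. Part (b) is the converse of Theorem 4.1, again with $\gamma$ close to $N/n$.

The two theorems can be composed. For $G=\bar A$, the learner in part (b) runs $A$ on a resample of $S$. That resample repeats an index with probability at most $s^2/(2|S|)$, so the learner inherits the statistical guarantees of $A$ once $|S|\gg s^2$. Thus any unlearnable learner can be replaced by an equally useful one whose unlearner accesses the likelihoods only through noisy weighted averages.

## 5 CONSEQUENCES

### 5.1 Arbitrary Statistical Tasks

A *task* consists of a family of distributions $P$ and a set $\mathcal Y(P)$ of acceptable outputs for each. A learner *succeeds with probability $q$ from $n$ samples* if its output is acceptable with probability at least $q$, for every $P$ in the family and every sample size at least $n$. An SQ algorithm must succeed under every valid oracle.

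**Corollary 5.1** (Equivalence for all tasks)**.** *Fix a task, $\kappa\ge2$ and $\rho\in(0,1)$.*

*(a) Suppose $T$ queries of accuracy $m$ solve the task with probability $q$. For $n$ as in (5), some learner succeeds with probability $q-2\rho$ from $n$ samples and is $(N,n,\kappa,\rho)$-unlearnable for all $N$.*

*(b) Suppose a learner succeeds with probability $q$ from $n$ samples and is $(N,n,\kappa,\rho)$-unlearnable for all $N$. Then an SQ algorithm solves the task with probability $q-12\rho$, with*
$$m=\widetilde O\big(n/\rho+1/\rho^2\big),\qquad T=\big\lceil m\log|Z|/\rho\big\rceil .$$

**Proposition 5.2** (Optimality)**.** *For $\kappa=2$ and $\rho=1/50$, there are tasks that require $n=\Omega(Tm)$ in part (a). There are also tasks that require $m=\Omega(n)$ in part (b), however many queries are allowed.*

Both statements are proved in Appendix A.3. Part (b) turns a lower bound against $\mathrm{VSTAT}(m)$ with polynomially many queries into a lower bound of $\widetilde\Omega(m)$ retained samples. Its proof uses datasets in which most samples are forgotten. We next consider small forget fractions.

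### 5.2 Classification at a Fixed Forget Fraction

Let $H$ be a class of functions from a finite set $X$ to $\{\pm1\}$, indexed by a size parameter $d$ with $\log|H|\le\operatorname{poly}(d)$. An algorithm is *$\alpha$-accurate* on a distribution $P$ over $X\times\{\pm1\}$ if, with probability $9/10$, it outputs a classifier with error at most $\min_{h\in H}\operatorname{err}_P(h)+\alpha$. The classifier need not belong to $H$.

**Theorem 5.3** (Distribution-free classification)**.** *Fix $\eta\in(0,1)$, $\kappa\ge1$ and an integer $k\ge2$. The following are equivalent.*

1. *For all $\alpha,\rho$ there are $N\le\operatorname{poly}(d,1/\alpha,1/\rho)$ and an $(N,(1-\eta)N,\kappa,\rho)$-unlearnable learner that is $\alpha$-accurate on every $P$ from $(1-\eta)N$ samples.*
2. *For all $\alpha$ there are $N\le\operatorname{poly}(d,1/\alpha)$, a learner $A$ that is $\alpha$-accurate on every $P$ from $(1-\eta)N$ samples, and a map $U$ such that*
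$$\mathrm{TV}\big(U(D,p),A_\mu\big)\le1/10 \tag{6}$$
*for every $D\in Z^N$ and every $k$-wise independent $\mu$ with all $p_i\le\eta$.*
3. *For all $\alpha$ and every input distribution $P_X$, some SQ algorithm is $\alpha$-accurate on all $P$ with marginal $P_X$. Its parameters satisfy $T,m\le\operatorname{poly}(d,1/\alpha)$, uniformly in $P_X$.*

Condition (6) is much weaker than (1). Like Theorem 4.3 of Anonymous (2027), it asks only to match an expectation over the unknown forget set.

**Corollary 5.4** (Linear classifiers)**.** *Let $X=\{\pm1\}^d$, let $\ell\le d$ be odd, and let $H$ contain all majority votes on $\ell$ coordinates. Suppose a learner is $\eta/(24\sqrt\ell)$-accurate on every $P$ from $(1-\eta)N$ samples and satisfies (6). Then*
$$N\ge\frac\eta4\left(\frac1{500\,\ell}\binom d\ell\right)^{1/(2k)}. \tag{7}$$
*Conversely, for any finite $H$, fixed $\eta$ and even $k$, a sample size $N=k|H|^{2/k}\operatorname{poly}(\log|H|,1/\alpha,1/\rho)$ suffices for $\alpha$-accuracy and for (1) under all $k$-wise independent laws with $\sum_ip_i\le\eta N$.*

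The proofs are in Appendices A.4 and A.5. Taking $\ell\approx d/2$ shows that linear classifiers need $2^{\Omega(d/k)}$ samples at excess error of order $\eta/\sqrt d$. Under full independence, polynomially many samples suffice, because $\log|H|=O(d^2)$ and we can take $k\approx\log|H|$.

Theorem 5.3 also shows that $Q$ cannot be omitted from Theorem 4.1 at a fixed forget fraction. Lines in the plane over a prime field of size about $2^d$ have VC dimension two. They therefore have $\alpha$-covers of size $\operatorname{poly}(1/\alpha)$ under every $P_X$ (Haussler, 1995), which gives condition 3. Yet their distribution-independent SQ complexity is $2^{\Omega(d)}$ (Feldman, 2017).

### 5.3 Comparison with Thresholding

Thresholding the likelihoods can fail on a task that needs only one query. Let $D$ consist of uniform signs, and retain the $z_i$ independently with probabilities $(1-\eta/2)(1\pm\eta z_i/4)$. The retained data has mean $\pm\eta/4$. All forgetting likelihoods are below $\eta$, so every threshold of at least $\eta$ selects the empty set in both cases. For a learner that reliably finds the sign of the mean, the unlearning error after thresholding is therefore at least $1/2-o(1)$ as $N$ grows. Theorem 4.2 solves the same task with vanishing error.

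Random rounding avoids this failure. If $A$ is $(N,n,\kappa,\rho)$-unlearnable, then $\mathrm{TV}(U(D,p),A_{\pi_w})\le\rho$, since $\pi_w$ is admissible. Hence drawing a forget set from $\pi_w$ and passing it to any exact unlearning method has error at most $2\rho$.

## 6 CONCLUSION

Under bounded covariance, sample-wise forgetting likelihoods have the power of statistical queries. Likelihood-weighted averages are sufficient up to polynomial factors, and SQ lower bounds constrain every unlearner.

Our results concern sample size and query complexity. The simulation in Theorem 4.1 need not be computationally efficient. The unlearner in Theorem 4.2 reruns training and assumes exact likelihoods. It remains open whether the number of queries in Theorem 4.1 is optimal.

## A PROOFS

### A.1 PROOF OF THEOREM 4.1

Fix $Q$ and discard the points to which it gives zero mass. All priors below are finitely supported. Call a prior $\nu$ over distributions, with mean $R=\mathbb E_\nu P$, *settled* if
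$$\mathbb E_\nu|P(F)-R(F)|\le8\sqrt{R(F)/m}\qquad\text{for all }F\subseteq Z. \tag{8}$$
Lemma A.1 reduces the theorem to settled priors. Lemma A.2 converts (8) into a covariance bound. Lemma A.3 turns that bound into an admissible forget set.

**Lemma A.1** (Reduction to settled priors)**.** *Let $\mathcal P$ be a convex set of distributions satisfying $P\le\gamma Q$. Let $L:\mathcal P^2\to[0,1]$ be Lipschitz in its second argument, uniformly in the first. Suppose that $\mathbb E_\nu L(P,R)\le\varepsilon_0$ for every settled prior $\nu$ on $\mathcal P$ with mean $R$. Then a randomized algorithm with $T=\lceil m\log\gamma/\delta\rceil$ queries of accuracy $m$ outputs $\widehat R$ such that $\mathbb E L(P,\widehat R)\le\varepsilon_0+2\delta$, for every $P\in\mathcal P$ and every valid oracle.*

*Proof.* **Step 1: Reduction to a Bayesian problem.** Put $\tau=m^{-1/2}$. Choose a finite net of $\mathcal P$ such that rounding the second argument to the net changes $L$ by at most $\delta$. Consider decision trees of depth at most $T$ that query indicators, round each answer to the nearest multiple of $\tau$, and output a net point. There are finitely many such trees.

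The adversary chooses $P$ and a deterministic valid answering strategy. Randomized oracles are mixtures of these strategies. The payoffs are bounded and one player has finitely many strategies, so the minimax theorem applies. It suffices to give a good tree against each finitely supported mixture of adversaries.

**Step 2: The tree.** Let $\nu_t$ be the posterior of $P$ after $t$ rounded answers, and let $R_t$ be its mean. Stop if
$$\mathbb E_{\nu_t}\big(\sqrt{P(F)}-\sqrt{R_t(F)}\big)^2\le16\tau^2\qquad\text{for all }F. \tag{9}$$
Otherwise query a violating set $F$. Since $\mathbb E_{\nu_t}(\sqrt{P(F)}+\sqrt{R_t(F)})^2\le4R_t(F)$, Cauchy–Schwarz shows that (9) implies (8). On stopping, or after $T$ queries, output the rounded posterior mean.

**Step 3: Progress per query.** After the query, $\sqrt{P(F)}$ lies in one interval of length $3\tau$ for every $P$ in the support of $\nu_{t+1}$. The value $\sqrt{R_{t+1}(F)}$ lies in the same interval. Write $\mathbb E_t$ for expectation given the first $t$ answers. The triangle inequality in $L^2$ gives
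$$\mathbb E_t\big(\sqrt{R_{t+1}(F)}-\sqrt{R_t(F)}\big)^2\ge(4\tau-3\tau)^2=1/m .$$
The sequence $R_t$ is a martingale. Moreover, $\mathrm{KL}(R'\|R)\ge(\sqrt{R'(F)}-\sqrt{R(F)})^2$ by the Hellinger bound and data processing. Hence
$$\mathbb E_t\,\mathrm{KL}(R_{t+1}\|Q)-\mathrm{KL}(R_t\|Q)=\mathbb E_t\,\mathrm{KL}(R_{t+1}\|R_t)\ge1/m .$$
As $0\le\mathrm{KL}(R_t\|Q)\le\log\gamma$, the expected number of queries is at most $m\log\gamma$. By Markov's inequality, the tree ends without (9) with probability at most $\delta$. At every other leaf, the conditional expected loss is at most $\varepsilon_0+\delta$. □

**Lemma A.2** (From first to second moments)**.** *If $\nu$ is settled and $m\ge3$, there is a measure $\nu'\le\nu$ of mass at least $1-\delta$ such that*
$$\int(P\phi-R\phi)^2\,d\nu'\le\lambda\,R(\phi^2)\qquad\text{for all }\phi:Z\to\mathbb R, \tag{10}$$
*where $\lambda=630\log m/(\delta m)$.*

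*Proof.* **Step 1: Unbounded functions.** Let $\phi\ge0$ with $R(\phi^2)=1$, and put $u(t)=R(\phi>t)$. Then $u(t)\le t^{-2}$ and $\int_0^\infty2t\,u(t)\,dt=1$. Cauchy–Schwarz gives $\int_1^{\sqrt m}\sqrt{u(t)}\,dt\le\frac12\sqrt{\log m}$.

Apply (8) to the level sets with $t\le\sqrt m$, and the trivial bound $2u(t)$ to the others. This gives
$$\mathbb E_\nu|P\phi-R\phi|\le\frac8{\sqrt m}\Big(1+\frac{\sqrt{\log m}}2\Big)+\frac2{\sqrt m}\le14\sqrt{\frac{\log m}m}.$$
Every $P$ in the support of $\nu$ is absolutely continuous with respect to $R$. Define $x_P=P/R-1\in L^2(R)$, so that $P\phi-R\phi=\langle x_P,\phi\rangle$. Splitting an arbitrary $\phi$ into its positive and negative parts yields
$$\mathbb E_\nu|\langle x_P,\phi\rangle|\le a\|\phi\|,\qquad a=20\sqrt{\log m/m}.$$

**Step 2: Removing a small part of the prior.** Let $K\succeq0$ be an operator on $L^2(R)$ with trace one. Average the last bound over a centered Gaussian $\phi$ with covariance $K$. We obtain
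$$\mathbb E_\nu\langle x_P,Kx_P\rangle^{1/2}\le a':=a\sqrt{\pi/2}.$$
Let $c(P)$ be the indicator of $\langle x_P,Kx_P\rangle^{1/2}\le a'/\delta$. Then
$$\mathbb E_\nu c\ge1-\delta,\qquad \mathbb E_\nu\big[c(P)\langle x_P,Kx_P\rangle\big]\le a'^2/\delta\le\lambda .$$
The last expectation is bilinear in $(c,K)$. The $[0,1]$-valued functions $c$ with mean at least $1-\delta$ form a compact convex set, and so do the operators $K$. By the minimax theorem, a single $c$ works for all $K$. Set $\nu'=c\nu$ and take $K$ of rank one. □

**Lemma A.3** (Realization as a forget set)**.** *Let $A,\kappa,\delta,\gamma,s,b,\Lambda$ be as in Theorem 4.1. Let $\nu$ be a prior on $\{P\le\gamma Q\}$ with mean $R$. Suppose $\nu'\le\nu$ satisfies (10) for some $\lambda\le(1-b)/(2s)$. Then*
$$\int\mathrm{TV}\big(\bar A(P),\bar A(R)\big)\,d\nu'\le\frac{2\Lambda\rho}{\kappa-1}+2\delta .$$
*If $\lambda\le\delta(1-b)/(2sN)$, the same bound holds with $\Lambda=3$.*

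*Proof.* **Step 1: The dataset and the retention law.** Put $r=s/N$, $g_P=rP/Q$ and $w=rR/Q=\mathbb E_\nu g_P$. These functions take values in $[0,b]$. Draw $D\sim Q^N$, and identify each function with its vector of values on $D$.

Retaining the samples independently with probabilities $g_P(z_i)$ leaves $\operatorname{Bin}(N,r)$ independent samples from $P$. Therefore
$$\mathbb E_DA_{\pi_{g_P}}=\bar A(P),\qquad\mathbb E_DA_{\pi_w}=\bar A(R). \tag{11}$$
Let $\mu=\int\pi_{g_P}\,d\nu'$. This is a measure of mass $|\mu|\le1$.

**Step 2: Second moments.** Define $v(z)\in L^2(\nu')$ by
$$v(z)(P)=\frac{g_P(z)-w(z)}{\sqrt{w(z)(1-w(z))}},$$
with $v(z)=0$ if $w(z)=0$. Since $\operatorname{Var}_\nu(g_P)\le w(b-w)\le bw(1-w)$ pointwise, we have $\|v(z)\|^2\le b$.

Let $\Gamma$ be the Gram matrix of $v(z_1),\dots,v(z_N)$. By concavity, $\int g_P(1-g_P)\,d\nu'\le w(1-w)$. It follows that
$$\int(M-w)(M-w)^\top d\mu\preceq V_w^{1/2}\,\Gamma\,V_w^{1/2}+V_w. \tag{12}$$

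Let $C=\mathbb E_Q[v\otimes v]$. Its operator norm is the supremum of $\|\mathbb E_Q[\psi v]\|^2$ over unit vectors $\psi\in L^2(Q)$. For such $\psi$, set $\phi=\psi/\sqrt{w(1-w)}$ on $\{w>0\}$ and $\phi=0$ elsewhere. Then
$$\mathbb E_Q[\psi v](P)=r(P\phi-R\phi),\qquad R(\phi^2)\le\frac1{r(1-b)} .$$
Inequality (10) now gives $N\|C\|\le s\lambda/(1-b)\le1/2$.

**Step 3: Concentration over the dataset.** We use the following inequality (Tropp, 2012). If $Y$ is a sum of independent matrices $X_i$ with $0\preceq X_i\preceq I$, then $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}e^{(e-1)\mathbb EY}$.

Take $X_i=b^{-1}v(z_i)\otimes v(z_i)$. Then $\operatorname{tr}\mathbb EY\le N$, $\|\mathbb EY\|\le1/(2b)$ and $\|\Gamma\|=b\|Y\|$. Using $e^x-1\le xe^x$, we get
$$\mathbb E\big(e^{\|Y\|}-1\big)\le\operatorname{tr}\big(e^{(e-1)\mathbb EY}-I\big)\le2Ne^{1/b}.$$
By Markov's inequality, $\|\Gamma\|\le1+b\log(3N/\delta)$ with probability at least $1-\delta$.

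Under the stronger bound on $\lambda$, we instead use
$$\mathbb E\sum_{i\ne j}\Gamma_{ij}^2\le N^2\operatorname{tr}(C^2)\le N^2\|C\|\le\delta .$$
The diagonal entries of $\Gamma$ are at most one, so $\|\Gamma\|\le2$ with probability at least $1-\delta$.

Finally, $W=\sum_iw(z_i)$ has mean $s$ and variance at most $s$. By (12) and Chebyshev's inequality, in either case the following hold with probability at least $1-2\delta$:
$$\int(M-w)(M-w)^\top d\mu\preceq\Lambda V_w,\qquad W\ge s-\sqrt{s/\delta}. \tag{13}$$

**Step 4: An admissible mixture.** Fix $D$ satisfying (13). Define
$$t=\frac{\kappa-1}{2\Lambda}\le\frac14,\qquad a=1-t|\mu|\ge\frac34,\qquad\mu'=t\mu+a\pi_w .$$
Let $w'$ be the mean of the probability measure $\mu'$. Its covariance is dominated by its second moment about $w$, and hence by $(t\Lambda+a)V_w$. The variance of a mixture is at least the weighted variance of any component, so $V_{w'}\succeq aV_w$. Thus
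$$\operatorname{Cov}_{\mu'}(M)\preceq(1+t\Lambda/a)V_{w'}\preceq\kappa V_{w'} .$$
Cauchy–Schwarz and (13) give $|\sum_iw_i'-W|\le t\sqrt{\Lambda W}\le\sqrt W$. The function $x-\sqrt x$ increases for $x\ge1$, so
$$\sum_iw_i'\ge W-\sqrt W\ge s-2\sqrt{s/\delta}\ge n .$$
Hence $\mu'$ is admissible.

**Step 5: Applying the unlearner.** Let $U'$ be the output law of the unlearner for $D$ and $\mu'$. By (1) and convexity,
$$t\int\mathrm{TV}\big(U',A(D_M)\big)\,d\mu+a\,\mathrm{TV}(U',A_{\pi_w})\le\rho .$$
Since $a\ge t$ and $|\mu|\le1$, the triangle inequality gives
$$\int\mathrm{TV}\big(A(D_M),A_{\pi_w}\big)\,d\mu\le\rho/t .$$
For datasets that violate (13), this integral is at most one. Averaging over $D$, and using (11) and the joint convexity of TV, proves the lemma. □

*Proof of Theorem 4.1.* Let $\mathcal P=\{P\le\gamma Q\}$ and $L(P,R)=\mathrm{TV}(\bar A(P),\bar A(R))$. Coupling the samples shows that $L$ is $s$-Lipschitz in $R$ with respect to TV.

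By (3), the value of $\lambda$ in Lemma A.2 meets the condition of Lemma A.3. With the extra factor $N/\delta$, it meets the stronger condition. Every settled prior therefore satisfies
$$\mathbb E_\nu L(P,R)\le\frac{2\Lambda\rho}{\kappa-1}+3\delta .$$
Run the algorithm of Lemma A.1, and then train $A$ on $\operatorname{Bin}(N,s/N)$ synthetic samples from $\widehat R$. By convexity, the output law is within $\varepsilon$ of $\bar A(P)$. □

### A.2 PROOF OF THEOREM 4.2

*Proof.* **Step 1: One query.** Fix $\phi:Z\to[0,1]$. Put $X=\sum_iM_i\phi(z_i)$, $x=\mathbb EX$, $K=\sum_iM_i$ and $W=\mathbb EK\ge n$.

Assumption 3.2 gives $\operatorname{Var}X\le\kappa x$. Hence $\mathbb E(\sqrt X-\sqrt x)^2\le\kappa$, which also holds when $x=0$. Likewise, $\mathbb E(\sqrt K-\sqrt W)^2\le\kappa$. Since $X=K\,P_{D_M}\phi$, even when $K=0$, we have
$$\sqrt W\Big(\sqrt{P_{D_M}\phi}-\sqrt{P_w\phi}\Big)=\big(\sqrt X-\sqrt x\big)+\sqrt{P_{D_M}\phi}\,\big(\sqrt W-\sqrt K\big).$$
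Therefore
$$\mathbb E\big(\sqrt{P_{D_M}\phi}-\sqrt{P_w\phi}\big)^2\le4\kappa/n. \tag{14}$$

**Step 2: Adaptive queries.** The chain rule for the transcript and data processing give
$$\mathrm{KL}\big(\mathcal B_\sigma(P_w)\,\|\,\mathcal B_\sigma(P_{D_M})\big)\le\frac1{2\sigma^2}\,\mathbb E\sum_t\big(\sqrt{P_w\phi_t}-\sqrt{P_{D_M}\phi_t}\big)^2 .$$
Here the queries $\phi_t$ come from the run on $P_w$, so their law does not depend on $M$. Average over $M$ and apply (14), Pinsker's inequality and Jensen's inequality. The expected TV distance is at most $\sqrt{\kappa T/(n\sigma^2)}\le\rho$.

**Step 3: Utility.** If $S$ consists of at least $n$ independent samples from $P$, then $\mathbb E(\sqrt{P_S\phi}-\sqrt{P\phi})^2\le1/n$. The argument of Step 2 gives $\mathbb E\,\mathrm{TV}(\mathcal B_\sigma(P),\mathcal B_\sigma(P_S))\le\rho$.

Clipping each noise variable to $[-m^{-1/2},m^{-1/2}]$ produces a valid oracle. It changes the run with probability at most $2Te^{-1/(2m\sigma^2)}=\rho$. This proves (a).

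**Step 4: Part (b).** Let $\mathcal B$ be the algorithm for $G$ with $Q=P_D$, and set $U(D,p)=\mathcal B_\sigma(P_w)$. By Chebyshev's inequality, with probability at least $1-\rho$,
$$K\ge W-\sqrt{\kappa W/\rho}\ge n-\sqrt{\kappa n/\rho}\ge N/\gamma .$$
The middle inequality holds because $x-\sqrt{\kappa x/\rho}$ is increasing wherever it is positive. On this event $P_{D_M}\le\gamma Q$, so the clipping argument gives $\mathrm{TV}(\mathcal B_\sigma(P_{D_M}),G(P_{D_M}))\le2\rho$. Adding the failure probability and the bound from Step 2 gives $4\rho$. □

### A.3 PROOFS OF COROLLARY 5.1 AND PROPOSITION 5.2

*Proof of Corollary 5.1.* Part (a) follows from Theorem 4.2(a).

For (b), apply Theorem 4.1 with $\kappa=2$, uniform $Q$, $\gamma=|Z|$, $\delta=\rho$ and $s=\max(2n,16/\rho)$. Choose $N$ so large that $b\le1/2$ and $\Lambda\le3$. Then $\varepsilon\le11\rho$. By Chebyshev's inequality, the binomial sample size is below $n$ with probability at most $\rho$. The simulation therefore succeeds with probability at least $q-12\rho$. □

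*Proof of Proposition 5.2.* **Step 1: The task.** Let $m\ge64$ and $a=8/\sqrt m$, and let $Q$ be uniform on $\{\pm1\}^T$. The unknown distribution is one of $P_{j,\pm}=(1\pm az_j)Q$, and the task is to output the sign. Query the $T$ indicators of $z_j=1$. Since $|\sqrt{(1\pm a)/2}-\sqrt{1/2}|>2/\sqrt m$, these queries always solve the task.

**Step 2: Retained samples.** Suppose a learner succeeds with probability $9/10$ from $n$ samples and is $(N,n,2,1/50)$-unlearnable for all $N$. The uniform prior has mean $Q$. By Bessel's inequality, it satisfies (10) with $\nu'=\nu$ and $\lambda=64/(Tm)$.

Take $\gamma=2$, $\delta=1/50$ and $s=\max(2n,800)$, with $N$ so large that $b\le1/2$ and $\Lambda\le3$. If $s\le Tm/256$, then Lemma A.3 gives $\mathbb E_\nu\mathrm{TV}(\bar A(P),\bar A(Q))\le0.16$. However, $\bar A(P)$ is correct with probability at least $0.88$, while $\bar A(Q)$ is correct with average probability at most $1/2$. Hence $\max(2n,800)>Tm/256$, so $n=\Omega(Tm)$.

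**Step 3: Query accuracy.** For $T=1$, Corollary 5.1(a) gives $n=O(m)$. Every query satisfies $|\sqrt{P_{1,\pm}\phi}-\sqrt{Q\phi}|\le a$. An oracle of accuracy at most $m/64$ may therefore always answer according to $Q$, which reveals nothing about the sign. □

### A.4 PROOF OF THEOREM 5.3

Given $P_X$, let $Q$ have marginal $P_X$ and an independent uniform label. Let $\mathcal F=\{P:|P-Q|\le\eta Q/4\}$, and write $\langle f,g\rangle=\sum_zf(z)g(z)/Q(z)$, summing over the support of $Q$. Define $\bar A$ with $s=(1-\eta/2)N$.

**Lemma A.4.** *Let $A$ be $\alpha$-accurate on every $P$ from $(1-\eta)N$ samples and satisfy (6). Let $\mathcal Y(P)$ be the set of classifiers with excess error at most $\alpha$. Suppose $R,P_1,\dots,P_J\in\mathcal F$ satisfy*
$$\xi:=\frac1{J^2}\sum_{j,j'}\big|\langle P_j-R,P_{j'}-R\rangle\big|\le\xi_0:=\frac1{50}\Big(\frac\eta{4N}\Big)^{2k}.$$
*Then $\sum_j\bar A(R)(\mathcal Y(P_j))>1/10$.*

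*Proof.* **Step 1: Small moments.** Put $r=1-\eta/2$, $g_j=rP_j/Q$ and $w=rR/Q$. These functions take values in $[1-3\eta/4,\,1-\eta/4]$. Draw $D\sim Q^N$ and let $\mu=J^{-1}\sum_j\pi_{g_j}$.

For $I\subseteq[N]$ with $1\le|I|\le k$, set $c_I=\mathbb E_\mu\prod_{i\in I}(M_i-w_i)$. Each inner product in $\xi$ has magnitude at most one, so
$$\mathbb E_D\,c_I^2=\frac1{J^2}\sum_{j,j'}\big(r^2\langle P_j-R,P_{j'}-R\rangle\big)^{|I|}\le\xi .$$
There are at most $N^k$ such sets $I$. Thus $\zeta=(4/\eta)^k\sum_I|c_I|$ satisfies $\mathbb E_D\zeta\le50^{-1/2}<0.15$.

**Step 2: Exact $k$-wise independence.** We cancel these moments, following the idea of Alon et al. (2003). Define
$$f(M)=\sum_Ic_I\prod_{i\in I}\frac{M_i-w_i}{w_i(1-w_i)},\qquad\mu'=\frac{\mu+(\zeta-f)\pi_w}{1+\zeta}.$$
Since $|f|\le\zeta$ and $\mathbb E_{\pi_w}f=0$, the measure $\mu'$ is a probability law with $\mathrm{TV}(\mu,\mu')\le\zeta$. By orthogonality under $\pi_w$, we have $\mathbb E_{\mu'}\prod_{i\in I}(M_i-w_i)=0$ for $1\le|I|\le k$. Hence $\mu'$ is $k$-wise independent with means $w$.

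**Step 3: Comparison.** The laws $\mu'$ and $\pi_w$ have the same likelihoods, all below $\eta$. Applying (6) to both gives $\mathrm{TV}(A_\mu,A_{\pi_w})\le1/5+\zeta$. Averaging over $D$ as in (11), we find that $J^{-1}\sum_j\bar A(P_j)$ is at distance less than $0.35$ from $\bar A(R)$.

By Markov's inequality, the sample size in $\bar A$ is at least $(1-\eta)N$ with probability at least $1/2$. Hence each $\bar A(P_j)$ gives $\mathcal Y(P_j)$ mass at least $0.45$. It follows that $\bar A(R)$ gives $\bigcup_j\mathcal Y(P_j)$ mass greater than $0.1$. □

*Proof of Theorem 5.3.* Condition 1 implies condition 2 by convexity, because the laws in condition 2 are admissible.

**Step 1: Condition 2 implies condition 3.** Take the learner with accuracy $\alpha\eta/8$, and define $\mathcal Y$ with this accuracy. Set
$$\delta=1/40,\qquad J=\lceil2/\xi_0\rceil,\qquad m=\big(32/(\delta\xi_0)\big)^2.$$
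Let $\nu$ be a settled prior on $\mathcal F$ with mean $R$. For each $P'\in\mathcal F$, the function $(P'-R)/Q$ takes values in $[-1,1]$. Integrating (8) over its level sets gives $\mathbb E_\nu|\langle P-R,P'-R\rangle|\le16/\sqrt m$.

Call $P$ *bad* if $\bar A(R)(\mathcal Y(P))\le1/(10J)$. Suppose the bad distributions have mass at least $\delta$. Then $J$ independent draws from $\nu$ conditioned on being bad satisfy
$$\mathbb E\xi\le\frac1J+\frac{16}{\delta\sqrt m}\le\xi_0 .$$
Some realization contradicts Lemma A.4. Hence the bad distributions have mass less than $\delta$.

The loss $L(P,R)=\big(1-\bar A(R)(\mathcal Y(P))\big)^{40J}$ is uniformly Lipschitz in $R$, and $\mathbb E_\nu L\le\delta+e^{-4}\le2\delta$. Apply Lemma A.1 with $\gamma=2$, and draw $40J$ classifiers from $\bar A(\widehat R)$. For every distribution in $\mathcal F$, one of them has excess error at most $\alpha\eta/8$ with probability at least $1-4\delta=9/10$.

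Now let $P$ be any distribution with marginal $P_X$. Then $P^\circ=(1-\eta/4)Q+(\eta/4)P$ lies in $\mathcal F$. A valid answer $a$ for $P$ yields the valid answer $\sqrt{(1-\eta/4)Q\phi+\eta a^2/4}$ for $P^\circ$, because this expression is 1-Lipschitz in $a$. Excess error under $P$ equals $4/\eta$ times excess error under $P^\circ$. Running the procedure on $P^\circ$ therefore produces a candidate with excess error at most $\alpha/2$ under $P$. Estimate the error of each candidate within $\alpha/4$ by one further query, and return the best.

**Step 2: Condition 3 gives a uniform deviation bound.** Fix $D=((x_i,y_i))_{i\le N}$ and an admissible $\mu$. Define
$$\Delta_M(h)=\frac1N\sum_i(M_i-w_i)\,y_i\,h(x_i).$$
Let $P^M$ select a uniform index $i$ and output $x_i$ with a random label of mean $(M_i-w_i)y_i$. Its marginal $P_X$ does not depend on $M$, and $\operatorname{err}_{P^M}(h)=(1-\Delta_M(h))/2$. For each query $\phi$, Assumption 3.2 gives
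$$\mathbb E(P^M\phi-Q\phi)^2\le\frac\kappa{16N^2}\sum_i\big(\phi(x_i,1)-\phi(x_i,-1)\big)^2\le\frac{\kappa\,Q\phi}{8N}.$$

Run an $\alpha'$-accurate SQ algorithm for $P_X$ with the answers $\sqrt{Q\phi}$. Its output $h_0$ is independent of $M$, so $\mathbb E|\Delta_M(h_0)|\le\sqrt{\kappa/(4N)}$. Let $q_M$ be the probability that some answer in this run is invalid for $P^M$. The last display gives $\mathbb Eq_M\le\kappa Tm/(8N)$.

Couple this run with the oracle for $P^M$ that returns $\sqrt{Q\phi}$ whenever that answer is valid. Then $\Delta_M(h_0)\ge\max_H\Delta_M-2\alpha'$ with probability at least $9/10-q_M$. Since $|\Delta_M|\le1$,
$$\tfrac9{10}\big(\max_H\Delta_M-2\alpha'\big)_+\le\mathbb E_{h_0}|\Delta_M(h_0)|+q_M .$$
For $N\ge\operatorname{poly}(d,1/\alpha')$, it follows that $\mathbb E\max_H\Delta_M\le3\alpha'$. The same argument applies to $-\Delta_M$. Writing $\operatorname{osc}=\max_H-\min_H$, we conclude that $\mathbb E\operatorname{osc}\Delta_M\le6\alpha'$.

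**Step 3: The deviation bound gives condition 1.** Write $c_P(h)=\mathbb E_P[yh(x)]$ and $\beta=\log(20|H|)/\alpha$. Let $G(P)$ select $h\in H$ with probability proportional to $e^{\beta c_P(h)}$, as in McSherry & Talwar (2007). Define $A(S)=G(P_S)$ and $U(D,p)=G(P_w)$.

With probability at least $19/20$, the learner has empirical excess error at most $\alpha/2$. By Hoeffding's inequality and a union bound, it is $\alpha$-accurate from $O(\log(2|H|)/\alpha^2)$ samples.

With $K=\sum_iM_i$ and $W=\sum_iw_i\ge(1-\eta)N$, we have
$$c_{P_{D_M}}-c_{P_w}=\frac NW\Delta_M+\Big(1-\frac KW\Big)c_{P_{D_M}} .$$
If the difference of two scores has oscillation $o$, the corresponding laws have likelihood ratio at least $e^{-\beta o}$. Their TV distance is therefore at most $\beta o$. Hence
$$\mathbb E\,\mathrm{TV}\big(U(D,p),A(D_M)\big)\le\beta\left(\frac{\mathbb E\operatorname{osc}\Delta_M}{1-\eta}+2\sqrt{\frac\kappa{(1-\eta)N}}\right). \tag{15}$$
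Taking $\alpha'=\rho(1-\eta)/(12\beta)$ and a sufficiently large polynomial $N$ makes this at most $\rho$. □

### A.5 PROOF OF COROLLARY 5.4

*Proof.* **Step 1: Hard distributions.** We use the correlation between majority and parity, as in Kalai et al. (2008). Let $P_X$ be uniform. For $S\subseteq[d]$ of size $\ell$, let $\psi_S=\pm\prod_{i\in S}x_i$, with the sign chosen so that
$$\mathbb E[\mathrm{Maj}_S\,\psi_S]=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{2\ell}}$$
(O'Donnell, 2014, Section 5.3). Define $P_S^*=(1+\eta y\psi_S(x)/4)\,Q\in\mathcal F$. A classifier $h$ has error $\frac12-\frac\eta8\mathbb E[h\psi_S]$ under $P_S^*$. Thus every $h\in\mathcal Y(P_S^*)$ satisfies
$$\mathbb E[h\psi_S]\ge\frac1{\sqrt{2\ell}}-\frac1{3\sqrt\ell}\ge\frac1{\sqrt{8\ell}} .$$
By Parseval's identity, each $h$ is acceptable for at most $8\ell$ sets. Hence $\sum_S\bar A(Q)(\mathcal Y(P_S^*))\le8\ell$.

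**Step 2: Lower bound.** We may assume $\binom d\ell\ge160\ell$, since otherwise (7) is trivial. Choose the
$$J=\Big\lfloor\frac1{80\ell}\binom d\ell\Big\rfloor\ge\frac1{160\ell}\binom d\ell$$
sets with the smallest terms in the last sum. These terms total at most $1/10$. With $R=Q$, orthogonality of the parities gives $\xi\le1/(16J)$. Lemma A.4 then forces $1/(16J)>\xi_0$, which rearranges to (7).

**Step 3: Upper bound.** Let $k$ be even and let $M$ be $k$-wise independent. The $k$-th moment of $\Delta_M(h)$ is the same as under $\pi_w$. By symmetrization and Khintchine's inequality, it is at most $(k/N)^{k/2}$. Therefore
$$\mathbb E\operatorname{osc}\Delta_M\le2|H|^{1/k}\sqrt{k/N}.$$
Substituting this into (15) with $\kappa=1$ gives the stated sample size. □
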